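# On the Sherrington–Kirkpatrick model with frozen couplings and resampled centered Gaussian external field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a typical realization of the couplings in the Sherrington–Kirkpatrick model and average the $\lambda$-th power of the partition function over a centered Gaussian external field alone. For every inverse temperature $\beta>0$ and field strength $h>0$, we determine when this average has the same exponential rate as the average over both field and couplings. For $\lambda>0$, this happens if and only if $\beta\chi\le1$, where $\chi$ is the susceptibility of the fully averaged model. For $\lambda<0$, it always happens. As a consequence, we obtain the rate of the lower deviations of the free energy for frozen couplings, and the Almeida–Thouless condition under which this rate is replica symmetric.

## 1 Introduction and main results

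The limiting free energy of the Sherrington–Kirkpatrick (SK) model is given by Parisi's formula, proved by Guerra [17] and Talagrand [23]. De Almeida and Thouless [3] predicted the region in which this formula is replica symmetric. Chen [11] confirmed their prediction for a centered Gaussian external field, and Lopatto [18] later did so for a deterministic one.

Let $J$ be an $N\times N$ GOE matrix, with entries of variance $1/N$ off the diagonal and $2/N$ on it. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^N$. For $\beta,h>0$, set
$$Z_N=\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\frac\beta2\,\sigma\cdot J\sigma+h\,\xi\cdot\sigma\Big).$$
Up to the negligible factor $e^{\beta\operatorname{tr}J/2}$, this is the model of [11]. Write $F(\beta,h)=\lim N^{-1}\mathbb E\log Z_N$.

This model has two sources of disorder. The couplings describe the sample, whereas the field can be redrawn on the same sample as often as one wishes. We ask: *when does a single sample, exposed to independent fields, reproduce the moments of the whole ensemble?* For $\lambda\ne0$, we thus compare
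$$\mathcal Q_N(\lambda)=\frac1{\lambda N}\log\mathbb E_\xi Z_N^\lambda\qquad\text{and}\qquad\mathcal A_N(\lambda)=\frac1{\lambda N}\log\mathbb EZ_N^\lambda,$$
where $\mathbb E_\xi$ integrates only the field. By Gaussian concentration, $\mathcal Q_N-\mathbb E\mathcal Q_N\to0$ almost surely.

For a probability measure $\mu$ on $[0,1]$, let $\alpha(s)=\lambda+(1-\lambda)\mu([0,s])$, and let $\Phi_\alpha$ solve
$$\partial_s\Phi_\alpha=-\frac{\beta^2}2\big(\partial_{xx}\Phi_\alpha+\alpha(s)(\partial_x\Phi_\alpha)^2\big),\qquad\Phi_\alpha(1,x)=\log\cosh x.$$
With $z$ standard Gaussian, define
$$\mathcal P_\lambda(\mu)=\log2+\frac1\lambda\log\mathbb Ee^{\lambda\Phi_\alpha(0,hz)}-\frac{\beta^2}2\int_0^1s\alpha(s)\,ds,\qquad\chi(\mu)=1+(\lambda-1)\int s\,\mu(ds).$$
In particular, with $Y_q=z\sqrt{h^2+\beta^2q}$,
$$\mathcal P_\lambda(\delta_q)=\log2+\frac1\lambda\log\mathbb E\cosh^\lambda Y_q+\frac{\beta^2}4\big((1-q)^2-\lambda q^2\big).$$
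Set
$$\mathcal P(\lambda)=\min_\mu\mathcal P_\lambda(\mu)\quad(\lambda\le1),\qquad\mathcal P(\lambda)=\max_{q\in[0,1]}\mathcal P_\lambda(\delta_q)\quad(\lambda>1).$$
The *susceptibility* $\chi$ is the value of $\chi(\mu)$ at any fixed minimizer if $\lambda\le1$, and at the smallest maximizer if $\lambda>1$.

**Proposition 1.** *For all $\beta,h>0$ and $\lambda\ne0$, we have $\mathcal A_N(\lambda)\to\mathcal P(\lambda)$.*

This proposition serves as our benchmark. For $\lambda>0$, such formulas go back to Talagrand [24]; see [10] for fractional moments with a random field. We include a proof because our construction gives it at little extra cost. Our main results concern $\mathcal Q_N$.

**Theorem 1.** *Let $\beta,h,\lambda>0$. If*
$$\beta\chi\le1,\tag{1}$$
*then $\mathcal Q_N(\lambda)\to\mathcal P(\lambda)$ almost surely. If $\beta\chi>1$, then $\limsup_N\mathcal Q_N(\lambda)<\mathcal P(\lambda)$ almost surely.*

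No replica symmetry is assumed. For $\lambda=1$, the theorem is the classical fact that $F(\beta,0)=\log2+\beta^2/4$ exactly when $\beta\le1$ [2, 25]. For $\lambda=2$, condition (1) reads $\beta(1+q)\le1$, where $q\in(0,1)$ solves $q=\tanh(h^2+\beta^2q)$. For $\beta>1$, condition (1) holds for small $\lambda$ (Remark 1) and fails for $\lambda\ge1$.

**Theorem 2.** *Let $\beta,h>0$.*

*(a) For every $\lambda<0$, condition (1) holds and $\mathcal Q_N(\lambda)\to\mathcal P(\lambda)$ almost surely.*

*(b) For $F(\beta,0)<x<F(\beta,h)$, almost surely,*
$$\lim_N\frac1N\log\mathbb P(\log Z_N\le Nx\mid J)=\lim_N\frac1N\log\mathbb P(\log Z_N\le Nx)=-\sup_{\lambda<0}\lambda\big(x-\mathcal P(\lambda)\big).$$

*(c) For $\lambda<0$, the equation $q=\mathbb E[\tanh^2Y_q\cosh^\lambda Y_q]/\mathbb E\cosh^\lambda Y_q$ has a unique solution in $[0,1]$. The functional $\mathcal P_\lambda$ is minimized by a Dirac mass, necessarily $\delta_q$, if and only if*
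$$\beta^2\,\frac{\mathbb E\cosh^{\lambda-4}Y_q}{\mathbb E\cosh^\lambda Y_q}\le1.\tag{2}$$

At $\lambda=0$, (2) is the condition of [11]. Its left side tends to $\beta^2$ as $\lambda\to-\infty$. Hence, for $\beta>1$, sufficiently negative moments break replica symmetry however strong the field is.

The closest earlier work is by Dembo and Zeitouni [14]. They studied large deviations in a Gaussian field, with and without conditioning on the matrix, for the ground state of the spherical SK model, which can be diagonalized. For Ising spins and $0<\lambda<1$, $\mathcal Q_N$ is an instance of the enriched free energy of Mourrat and Panchenko [21]. Their variational formula, which we do not use, does not cover $\lambda<0$ or $\lambda>1$, and does not by itself give the criterion (1). Chen [12] proved that negative moments are trivial at zero field and have a differentiable rate in a deterministic field.

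Section 2 collects properties of the variational problem. Section 3 proves Proposition 1 and Theorem 1, and Section 4 proves Theorem 2.

## 2 Preliminary results

Since the case $\lambda=1$ is classical, we assume $\lambda\notin\{0,1\}$. The letter $K$ denotes constants independent of $N$.

Fix $\mu$. Set $t_s=h^2+\beta^2s$ and $T=t_1$. Define $\gamma=\lambda$ on $[0,h^2)$ and $\gamma(t_s)=\alpha(s)$. With $W$ a standard Brownian motion, let $\Psi$ and $X$ solve
$$\Psi_t+\tfrac12(\Psi_{xx}+\gamma\Psi_x^2)=0,\quad\Psi(T,x)=\log\cosh x,\qquad dX_t=\gamma\Psi_x(t,X_t)\,dt+dW_t,\quad X_0=0.$$
Then $\Psi(t_s,\cdot)=\Phi_\alpha(s,\cdot)$, and the second term of $\mathcal P_\lambda(\mu)$ equals $\Psi(0,0)$. Write
$$M_t=\Psi_x(t,X_t),\quad C_t=\Psi_{xx}(t,X_t),\quad\Gamma(t)=\mathbb EM_t^2,\quad\phi(s)=\Gamma(t_s),\quad D(s)=\int_s^1(\phi(r)-r)\,dr.$$
Let $q=\min\operatorname{supp}\mu$ and $v=t_q$. Thus $\gamma=\lambda$ on $[0,v)$, and for $0<t\le v$ the density of $X_t$ is proportional to $e^{\lambda\Psi(t,x)-x^2/2t}$. Since $\Psi$ is even in $x$, $\Gamma(0)=0$. Itô's formula gives
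$$dM=C\,dW,\qquad dC=\Psi_{xxx}\,dW-\gamma C^2dt,\qquad\Gamma'=\mathbb EC^2,\qquad\Gamma''=\mathbb E[\Psi_{xxx}^2-2\gamma C^3].\tag{3}$$

The usual regularity does not require $0\le\gamma\le1$. For a step function $\gamma$, the Cole–Hopf formula gives a solution that is smooth in $x$. Applying (3) from an arbitrary starting point shows that $|\Psi_x|\le1$ and $\Psi_{xx}>0$. It also shows that $C+\max(1,\lambda)M^2$ is a submartingale, so $\Psi_{xx}\le\max(1,\lambda)$. Each higher derivative solves a linear equation whose coefficients involve only lower derivatives, so it is bounded uniformly in $\mu$. The difference $w=\tilde\Psi-\Psi$ of two solutions satisfies
$$w_t+\tfrac12w_{xx}+\gamma\Psi_xw_x=-\tfrac12(\tilde\gamma-\gamma)\tilde\Psi_x^2-\tfrac12\gamma w_x^2.$$
By the Feynman–Kac formula, $w$ and its spatial derivatives are $O(\|\tilde\gamma-\gamma\|_{L^1})$. This extends the statements above to every $\mu$, and it gives
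$$\mathcal P_\lambda(\tilde\mu)-\mathcal P_\lambda(\mu)=\frac{\beta^2}2(1-\lambda)\int D\,d(\tilde\mu-\mu)+O(\|\tilde\alpha-\alpha\|_{L^1}^2).\tag{4}$$
We call $\mu$ *stationary* if every point of its support minimizes $D$ over $[0,1]$.

**Lemma 1.** *(a) If $\lambda<1$, every minimizer is stationary. If $\lambda>1$, every maximizer $\delta_q$ satisfies $\phi(q)=q$.*

*(b) If $\mu$ is stationary, then $\phi(s)=s$ and $\phi'(s)\le1$ on its support.*

*(c) If $\phi(s)=s$ on the support of $\mu$, then $C_0=\chi(\mu)$, $\Gamma'(0)=\chi(\mu)^2$ and $\partial_h\mathcal P_\lambda(\mu)=h\chi(\mu)$.*

*Proof.* We have $D'(0)=-\phi(0)<0$ and $D'(1)=1-\phi(1)>0$. So the minimizers of $D$ are interior, which gives (b). Part (a) follows from (4) and these two signs. By (3),
$$C_0=1-\Gamma(T)+\int_0^T\gamma\,\Gamma'\,dt=1+(\lambda-1)\int\phi\,d\mu.$$
Finally, $\partial_h\mathcal P_\lambda(\mu)=-2h\Psi_t(0,0)=hC_0$. ∎

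**Lemma 2.** *(a) If $\lambda<0$, then $\Gamma'$ is increasing on $[0,v]$.*

*(b) If $0<\lambda<1$, then $\Gamma'$ first decreases and then increases on $[0,v]$, where either part may be empty.*

*(c) If $\lambda>1$ and $\mu=\delta_q$, then $\Gamma'\le\Gamma'(0)$ on $[0,T]$.*

*Proof.* Part (a) is immediate from (3).

For (c), the odd function $\Psi_{xxx}$ solves a homogeneous linear equation. By the maximum principle it is nonpositive for $x\ge0$, so $C_t\le\Psi_{xx}(t,0)$. Moreover,
$$\Psi_{xx}(t,0)=1+(\lambda-1)\frac{\mathbb E\tanh^2Y\cosh^\lambda Y}{\mathbb E\cosh^\lambda Y},\qquad Y\sim N(0,(v-t)_+).$$
This is nonincreasing in $t$, because the tilted law of $|Y|$ increases with the variance in the likelihood ratio order.

Part (b) is a case of Lopatto's crossing property [19, Section 5]. For completeness, we deduce it from his pointwise bounds. Fix $t\in(0,v)$ and put
$$p=-\frac{\Psi_{xxx}}{2\Psi_{xx}},\qquad y=\lambda\Psi_{xx},\qquad j=p_x-y.$$
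Proposition 3.1 of [19] applies to any distribution function $\gamma$ with $\gamma(t)=\lambda>0$. It gives, for $x\ge0$,
$$\lambda\Psi_x\le p\le1,\qquad0\le j\le1,\qquad0\le pj-j_x\le3.\tag{5}$$
Let $w$ now denote $\Psi_{xx}^2$ times the density of $X_t$, and let
$$U=2p^2-y,\qquad V=p-\lambda\Psi_x+x/t,\qquad L(x)=\int_x^\infty wU.$$
Then $w_x=-(3p+V)w$, $V_x=j+1/t$, $y_x=-2py$ and $U_x=4pj+6py$. With all integrals over $(0,\infty)$, Itô's formula gives $\Gamma''=4\int wU$ and
$$\Gamma'''=\mathbb E[\Psi_{xxxx}^2-12\lambda C\Psi_{xxx}^2+6\lambda^2C^4]=4\int w\,[2(U-j)^2-24yp^2+3y^2].$$

Suppose that $\Gamma''(t)=0$, that is, $L(0)=0$. We claim that
$$\tfrac14\Gamma'''=\int L\,(VV_x+pj)+2\int(wp-L)(pj-j_x).\tag{6}$$
Since $(p^2+y)_x=2pj$, integration by parts turns the right side into
$$\int w\big[\tfrac12U(V^2-p^2-y+4j)+2p(pj-j_x)\big].$$
For odd $f$, we have $\int wVf=\int w(f_x-3pf)$. Using this twice gives
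$$\int wV^2U=\int w\,[4j^2+12jy+9y^2+4pj_x-28p^2j-63p^2y+18p^4].$$
Both sides of (6) therefore equal $\int w\,[8p^4-32p^2y-8p^2j+5y^2+4jy+2j^2]$.

As $U$ is strictly increasing, $L>0$ on $(0,\infty)$. The function $wp-L$ vanishes at $0$ and $\infty$, and its derivative is $w(j-p^2-Vp)$. The last factor is nonincreasing by (5), so $wp-L\ge0$. Now (5) and (6) give $\Gamma'''(t)>0$. Hence $\Gamma''$ can cross zero only upward. ∎

Call $\mu$ *admissible* if it is stationary and either $\lambda<1$, or $\lambda>1$, $\mu=\delta_q$ and $\beta\chi(\mu)\le1$. The next lemma provides a schedule for revealing the variances of the field and of the couplings.

**Lemma 3.** *If $\mu$ is admissible, there are continuous nondecreasing $a,b:[0,v]\to[0,\infty)$ with $a(0)=0$, $a(v)=h^2$, $b(v)=\beta^2$ and*
$$t=a(t)+b(t)\Gamma(t).\tag{7}$$
*If $\beta\chi(\mu)\le1$, which is always the case for $\lambda<0$, one can take $b\equiv\beta^2$.*

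*Proof.* By Lemma 1, $\Gamma(v)=q$, $\beta^2\Gamma'(v)\le1$ and $\Gamma'(0)=\chi(\mu)^2$. For $\lambda<0$, Lemma 2(a) then gives $\beta\chi(\mu)\le1$. Whenever $\beta\chi(\mu)\le1$, Lemma 2 gives $\beta^2\Gamma'\le1$ on $[0,v]$, and we take $a=t-\beta^2\Gamma$.

Otherwise $0<\lambda<1$. By Lemma 2(b), the function $t-\beta^2\Gamma$ first decreases from $0$ and then increases to $h^2$. Let $t_*>0$ be its zero. On $[t_*,v]$, take $a=t-\beta^2\Gamma$ and $b=\beta^2$. On $[0,t_*]$, take $a=0$ and $b=t/\Gamma(t)$, extended continuously at $0$. The function $\Gamma-t\Gamma'$ vanishes at $0$, increases and then decreases, and is nonnegative at $t_*$. Hence $b$ is nondecreasing. ∎

We next recall the generalized TAP correction of Chen, Panchenko and Subag. For a probability measure $\nu$ on $[-1,1]$ with second moment $r$, let
$$\mathrm{TAP}(\nu)=\log2+\inf_\zeta\Big\{\int\inf_x\big(\Phi_\zeta(r,x)-yx\big)\,\nu(dy)-\frac{\beta^2}2\int_r^1s\zeta(s)\,ds\Big\},$$
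where $\zeta$ ranges over distribution functions on $[0,1]$. The inner infimum is continuous in $y\in[-1,1]$ and uniformly Lipschitz in $(r,\zeta)$, so $\mathrm{TAP}$ is weakly continuous.

For $m\in[-1,1]^N$, let $\nu_m$ be the empirical law of its coordinates, and let $H(m)=\frac\beta2m\cdot Jm+h\xi\cdot m$. Let $B_p(m,\delta)$ consist of the $p$-tuples of configurations such that all $\sigma^i\cdot m$, and all $\sigma^i\cdot\sigma^j$ with $i\ne j$, are within $N\delta$ of $|m|^2$. Theorem 1 of [13] states the following. Given $\varepsilon>0$, if $\delta$ is small and $p$ is large, then with probability tending to one,
$$\sup_m\Big|\frac1{pN}\log\sum_{B_p(m,\delta)}e^{\sum_i(H(\sigma^i)-H(m))}-\mathrm{TAP}(\nu_m)\Big|\le\varepsilon.\tag{8}$$

**Lemma 4.** *If $\mu$ is stationary and $\nu$ is the law of $M_v$, then*
$$\mathrm{TAP}(\nu)\ge\mathcal P_\lambda(\mu)-\int_0^v\mathbb EC_t\,dt-\frac\lambda2\Big(\int_0^v\Gamma\,dt-\frac{\beta^2q^2}2\Big).$$

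*Proof.* We use the control argument of Auffinger and Chen [4]. Fix $\zeta$ and $x$. Put $\tilde\gamma(t_s)=\zeta(s)$ and $\tilde X=x+W_T-W_v+\int_v^T\tilde\gamma M\,dt$. Let $\mathbb E_v$ denote conditioning on the path up to time $v$. Since $\tilde\gamma\ge0$, Itô's formula gives
$$\Phi_\zeta(q,x)\ge\mathbb E_v\Big[\log\cosh\tilde X-\frac12\int_v^T\tilde\gamma M^2dt\Big],\qquad\Psi(v,X_v)=\mathbb E_v\Big[\log\cosh X_T-\frac12\int_v^T\gamma M^2dt\Big].$$
By convexity, $\log\cosh\tilde X\ge\log\cosh X_T+M_T(\tilde X-X_T)$. Hence
$$\Phi_\zeta(q,x)-M_vx\ge\Psi(v,X_v)-M_vX_v+\frac12\int_v^T(\tilde\gamma-\gamma)\,\mathbb E_vM_t^2\,dt.$$
By stationarity,
$$\int_q^1(\zeta(s)-\alpha(s))(\phi(s)-s)\,ds=\int D(s\vee q)\,\zeta(ds)-\min D\ge0.$$
It follows that
$$\mathrm{TAP}(\nu)\ge\log2+\mathbb E[\Psi(v,X_v)-M_vX_v]-\frac{\beta^2}2\int_q^1s\alpha(s)\,ds.$$
To conclude, use $\mathbb E\Psi(v,X_v)=\Psi(0,0)+\frac\lambda2\int_0^v\Gamma\,dt$ and $\mathbb EM_vX_v=\int_0^v(\mathbb EC_t+\lambda\Gamma)\,dt$. ∎

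## 3 Proof of Theorem 1

We start with a lower bound. It uses Bolthausen's conditioning technique [7] to build a magnetization with orthogonal increments, as in Montanari's algorithm [20]. The field is revealed gradually, as in stochastic localization [15].

**Proposition 2.** *If $\mu$ is admissible, then $\liminf\mathcal A_N\ge\mathcal P_\lambda(\mu)$. If in addition $\lambda>0$ and $\beta\chi(\mu)\le1$, then $\liminf\mathbb E\mathcal Q_N\ge\mathcal P_\lambda(\mu)$.*

*Proof.* **Step 1: splitting the disorder.** Take $a,b$ from Lemma 3 and fix $n$. Set
$$\tau_k=kv/n,\qquad q_k=\Gamma(\tau_k),\qquad a_k=a(\tau_k)-a(\tau_{k-1}),\qquad b_k=b(\tau_k)-b(\tau_{k-1}),$$
except that $b_1=b(\tau_1)$ and $q_{-1}=0$.

Give the space $\mathrm{Sym}_N$ of symmetric matrices the norm $(\frac N2\operatorname{tr}A^2)^{1/2}$, for which the GOE is standard Gaussian. Let $Y=(\xi_k,J_k)_{k\le n}$ be standard Gaussian in $\mathcal E=(\mathbb R^N\times\mathrm{Sym}_N)^n$. Define
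$$\Xi(m)=\big(\sqrt{a_k}\,m,\ \sqrt{b_k}\,mm^{\mathsf T}/N\big)_{k\le n},\qquad f(y)=\log\sum_\sigma e^{y\cdot\Xi(\sigma)}.$$
With $h\xi=\sum\sqrt{a_k}\,\xi_k$ and $\beta J=\sum\sqrt{b_k}\,J_k$, we have $H(m)=Y\cdot\Xi(m)$ and $f(Y)=\log Z_N$.

For $R=m\cdot m'/N$, we have $\Xi(m)\cdot\Xi(m')=N(h^2R+\beta^2R^2/2)$. Hence $|p^{-1}\sum_i\Xi(\sigma^i)-\Xi(m)|^2\le KN(\delta+1/p)$ on $B_p(m,\delta)$. Restrict the sum defining $e^{pf(Y+u)}$ to this set and apply (8). For any random $m\in[-1,1]^N$ and any random $u\in\mathcal E$ with $|u|\le K\sqrt N$, we obtain
$$\mathbb Ef(Y+u)\ge\mathbb E\big[(Y+u)\cdot\Xi(m)+N\,\mathrm{TAP}(\nu_m)\big]-o(N).\tag{9}$$
Here and below, errors in probability pass to expectations because $\|J_k\|_{\rm op}$ and $|\xi_k|/\sqrt N$ have bounded moments.

**Step 2: the magnetization.** We construct recursively a filtration $(\mathcal F_k)$ and an $N$-dimensional Brownian motion on $[0,\tau_k]$. The $i$-th coordinate of $m_k$ is the copy of $M_{\tau_k}$ driven by the $i$-th coordinate of this motion. In particular, $m_0=0$.

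Let $P_k$ be the orthogonal projection onto $\operatorname{span}(m_1,\dots,m_{k-1})$. Let $\Pi_{\le k}$ be the orthogonal projection of $\mathcal E$ that sends $(\xi_l,J_l)$ to $(\xi_l,J_l-P_k^\perp J_lP_k^\perp)$ for $l\le k$, and to zero for $l>k$. Set $\Pi_{\le0}=0$, $\Pi_{\le n+1}=I$ and $\Pi_k=\Pi_{\le k}-\Pi_{\le k-1}$.

At step $k$ we reveal $\Pi_kY$. The projection $\Pi_k$ is $\mathcal F_{k-1}$-measurable. By induction, $\Pi_kY$ is standard Gaussian in its range, given $\mathcal F_{k-1}$. For $k\le n$, put $d_{kk}=m_{k-1}$ and $d_{kl}=P_{k-1}^\perp m_{k-1}$ for $l<k$. The vector
$$\omega_k=P_k^\perp\Big(\sqrt{a_k}\,\xi_k+\sum_{l\le k}\sqrt{b_l}\,J_ld_{kl}\Big)$$
is a linear function of $\Pi_kY$. Its conditional covariance is $\hat c_kP_k^\perp$, where $\hat c_k=a_k+\sum_{l\le k}b_l|d_{kl}|^2/N$.

Using independent auxiliary randomness, write $\omega_k=\sqrt{\hat c_k}\,P_k^\perp z_k$, with $z_k$ standard Gaussian in $\mathbb R^N$ and independent of $\mathcal F_{k-1}$. Take $\sqrt{v/n}\,z_k$ as the next Brownian increment, and fill in the path with an independent bridge. Let $\mathcal F_k$ be generated by everything revealed so far.

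Then $(m_k)$ is an $(\mathcal F_k)$-martingale with i.i.d. coordinates, so $m_j\cdot m_k/N\to q_{j\wedge k}$. The limiting Gram matrix is nonsingular because $\Gamma$ is strictly increasing. Writing $m=m_n$, we get $P_km=m_{k-1}+o(\sqrt N)$ and
$$\hat c_k\to c_k:=a_k+b_kq_{k-1}+b(\tau_{k-1})(q_{k-1}-q_{k-2}).$$
By (7) and the uniform continuity of $b$ and $\Gamma'$, we have $c_k=v/n+o(1/n)$ uniformly in $k\ge2$. Also $c_1\le v/n$.

**Step 3: two limits.** For $k\le n$, the only field component of $\Pi_k\Xi(m)$ is $\sqrt{a_k}\,m$. Its $l$-th matrix component, for $l\le k$, is
$$\frac{\sqrt{b_l}}N\big(dd^{\mathsf T}+de^{\mathsf T}+ed^{\mathsf T}\big),\qquad d=d_{kl}+o(\sqrt N),\quad e=P_k^\perp m=m-m_{k-1}+o(\sqrt N).\tag{10}$$
The variable $d_{kl}\cdot J_ld_{kl}$ is conditionally centered with variance $O(N)$, and $P_k$ has bounded rank. Hence $Y\cdot\Pi_k\Xi(m)=\sqrt{c_k}\,z_k\cdot m+o(N)$. By the law of large numbers and (3),
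$$\frac{z_k\cdot m}N\to\sqrt{\frac nv}\int_{\tau_{k-1}}^{\tau_k}\mathbb EC_t\,dt.$$
The vector $\Pi_{n+1}\Xi(m)$ is $\mathcal F_n$-measurable, so it contributes nothing to $\mathbb E\,Y\cdot\Xi(m)$. Therefore
$$\lim_n\lim_N\frac1N\mathbb E\,Y\cdot\Xi(m)=\int_0^v\mathbb EC_t\,dt.\tag{11}$$

Let $S_k^-$ and $S_k^+$ be the conditional expectations of $\Pi_k\Xi(m)$ given $\mathcal F_{k-1}$ and $\mathcal F_k$, respectively. For $k\le n$, (10) and the martingale property give
$$N^{-1}\mathbb E|S_k^-|^2\to a_kq_{k-1}+\tfrac12b_kq_{k-1}^2+\tfrac12b(\tau_{k-1})(q_{k-1}-q_{k-2})^2.$$
The limit for $S_k^+$ is larger by $c_k(q_k-q_{k-1})=O(n^{-2})$. For $k=n+1$, both limits equal $\beta^2(q_n-q_{n-1})^2/2$. Thus
$$\lim_n\lim_N\frac1N\sum_k\mathbb E|S_k^\pm|^2=\int_0^v\Gamma\,da+\frac12\int_0^v\Gamma^2\,db=\int_0^v\Gamma\,dt-\frac{\beta^2q^2}2,\tag{12}$$
where the last equality follows from (7) by integration by parts.

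**Step 4: tilting.** For a standard Gaussian vector $g$, a Lipschitz function $\psi$ and a fixed vector $u_0$,
$$\mathbb E\psi(g+u_0)-\frac{|u_0|^2}2\le\log\mathbb Ee^{\psi(g)}\le\mathbb E\sup_u\Big(\psi(g+u)-\frac{|u|^2}2\Big).\tag{13}$$
The first bound is the Gibbs variational principle. The second is the dual form of Talagrand's transportation inequality [22].

With $Y'$ an independent copy of $Y$, let
$$f_k(y)=\lambda^{-1}\log\mathbb E_{Y'}\exp\big(\lambda f(y+(I-\Pi_{\le k})Y')\big).$$
This function is $K\sqrt N$-Lipschitz and, for $k\ge1$, $\mathcal F_{k-1}$-measurable. For $\lambda<0$ it is convex, by Prékopa's theorem. Apply (13) to $\Pi_kY$, conditionally on $\mathcal F_{k-1}$. For every $\mathcal F_{k-1}$-measurable $y$, this gives
$$f_{k-1}(y)\ge\mathbb E\Big[f_k(y+\Pi_kY+u_k)-\frac{|u_k|^2}{2\lambda}\,\Big|\,\mathcal F_{k-1}\Big].$$
If $\lambda>0$, we use the first bound and choose $u_k=\lambda S_k^-$. If $\lambda<0$, we use the second, and $u_k$ is the unique maximizer there. In both cases $u_k$ is $\mathcal F_k$-measurable, lies in the range of $\Pi_k$, and satisfies
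$$|u_k|\le K\sqrt N,\qquad\mathbb E\Big[u_k\cdot\Xi(m)-\frac{|u_k|^2}{2\lambda}\Big]\ge\frac\lambda2\mathbb E|S_k|^2,$$
where $S_k=S_k^-$ for $\lambda>0$ and $S_k=S_k^+$ for $\lambda<0$.

Iterating from $f_0(0)=N\mathcal A_N$ to $f_{n+1}=f$ and applying (9), we obtain
$$N\mathcal A_N\ge\mathbb E\,Y\cdot\Xi(m)+N\,\mathbb E\,\mathrm{TAP}(\nu_m)+\frac\lambda2\sum_k\mathbb E|S_k|^2-o(N).\tag{14}$$
Since $\nu_m$ converges to the law of $M_v$, the first assertion follows from (11), (12) and Lemma 4.

For the second assertion, take $b\equiv\beta^2$. Condition on the matrices and on all the auxiliary randomness. Then $m_{k-1}$ is a function of $\xi_1,\dots,\xi_{k-1}$. Apply the first bound in (13) to $\xi_1,\dots,\xi_n$ in turn, with shifts $\lambda\sqrt{a_k}\,m_{k-1}$, and then average over the conditioning. This gives (14) with $N\mathbb E\mathcal Q_N$ on the left and $N\sum_ka_kq_{k-1}$ in place of $\sum_k\mathbb E|S_k|^2$. Since $db=0$, the limit (12) is unchanged. ∎

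**Proof of Proposition 1.** Let $\mu$ have atoms $q_1<\dots<q_r$ in $(0,1)$. Put $q_0=0$, $q_{r+1}=1$ and $\alpha_l=\alpha(q_l)$. Following Guerra [17], consider the Hamiltonian
$$\sqrt t\,\frac\beta2\sigma\cdot J\sigma+h\xi\cdot\sigma+\beta\sqrt{1-t}\sum_{l=0}^r\sqrt{q_{l+1}-q_l}\;z_l\cdot\sigma,$$
with independent standard Gaussian vectors $z_l$. Let $L_{r+1}$ be its log-partition function and $L_l=\alpha_l^{-1}\log\mathbb E_le^{\alpha_lL_{l+1}}$, read as an expectation if $\alpha_l=0$. Here $\mathbb E_l$ integrates $z_l$, and $\mathbb E_0$ also integrates $J$ and $\xi$. Guerra's integration by parts does not depend on the signs of the $\alpha_l$, and gives
$$\frac1N\frac{dL_0}{dt}=-\frac{\beta^2}2\int_0^1s\alpha(s)\,ds-\frac{\beta^2}4(1-\lambda)\sum_{l=1}^r\mu(\{q_l\})\big\langle(R_{12}-q_l)^2\big\rangle_l.$$
In this formula $R_{12}=\sigma^1\cdot\sigma^2/N$, and $\langle\cdot\rangle_l$ is the tilted average over two replicas sharing $J,\xi,z_0,\dots,z_{l-1}$.

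For $\lambda<1$, we deduce $\mathcal A_N\le\mathcal P(\lambda)$. Proposition 2, applied to a minimizer, gives the matching bound. For $\lambda>1$, we deduce $\mathcal A_N\ge\mathcal P(\lambda)$. We obtain the matching bound by the adaptive interpolation of Barbier and Macris [6].

Let $A(t,x)$ denote $\mathcal A_N$ at inverse temperature $\sqrt t$ and field strength $\eta=\sqrt x$, for $x\in[h^2,T+1]$. Take means and covariances under the Gibbs measure, with the disorder tilted by $Z_N^\lambda$. Let $\rho(t,x)\in[0,1]$ be the mean of $R_{12}$, and let $e=\xi\cdot\sigma^1/N$. Integration by parts gives
$$4\partial_tA=1+(\lambda-1)(\rho^2+\operatorname{Var}R_{12}),\qquad2\partial_xA=1+(\lambda-1)\rho,$$
$$\operatorname{Cov}(e,R_{12})=\eta\big[\operatorname{Var}R_{12}+(\lambda-2)\operatorname{Cov}(R_{12},R_{13})\big].$$
Since $0\le\operatorname{Cov}(R_{12},R_{13})\le\operatorname{Var}R_{12}$, the Cauchy–Schwarz inequality yields $\operatorname{Var}R_{12}\le K\operatorname{Var}e$. Since $\lambda>1$, we also have $N\operatorname{Var}e\le\partial_\eta^2A=2\partial_xA+4x\partial_x^2A$. Consequently,
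$$N\operatorname{Var}R_{12}\le K(K+\partial_x\rho).$$

Solve $\dot x(s)=\rho(\beta^2-s,x(s))$ with $x(0)=y$. By the mean value theorem, some $y\in[h^2,h^2+N^{-1/2}]$ satisfies
$$\exp\int_0^{\beta^2}\partial_x\rho\,ds=\partial_yx(\beta^2)\le1+\beta^2\sqrt N.$$
Along this path, $\int\operatorname{Var}R_{12}\,ds\to0$. Let $\bar q$ be the time average of $\rho$. By Jensen's inequality,
$$A(\beta^2,y)=A(0,y+\beta^2\bar q)+\frac14\int_0^{\beta^2}\big(1-2\rho-(\lambda-1)\rho^2\big)ds+o(1)\le\mathcal P_\lambda(\delta_{\bar q})+o(1).$$
As $\mathcal A_N\le A(\beta^2,y)$, the proof is complete. ∎

**Proof of Theorem 1.** Jensen's inequality gives $\mathbb E\mathcal Q_N\le\mathcal A_N$.

First assume (1). The optimizer defining $\chi$ is then admissible. For $\lambda<1$, this is Lemma 1(a). For $\lambda>1$, Lemmas 1 and 2(c) give $\phi(q)=q$ and $\phi'\le\beta^2\chi^2\le1$, so $q$ minimizes $D$. Propositions 1 and 2 now show that $\mathbb E\mathcal Q_N\to\mathcal P(\lambda)$.

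Next assume that $\mathbb E\mathcal Q_N\to\mathcal P(\lambda)$ along a subsequence. We must prove (1). The idea is that $\beta\chi>1$ would force $J$ to have an outlying eigenvalue, as in the transition of Baik, Ben Arous and Péché [5].

**Step 1: a tilted law under which $J$ is typical.** Replace $\beta J$ by $\sqrt t\,J+\sqrt{\beta^2-t}\,J'$, where $J'$ is an independent copy of $J$. Set
$$f_N(t,h)=\frac1{\lambda N}\mathbb E\log\mathbb E_{J',\xi}Z_N^\lambda,\qquad\mathcal W=\frac{Z_N^\lambda}{\mathbb E_{J',\xi}Z_N^\lambda},\qquad S=\mathbb E_{J',\xi}\big[\mathcal W\langle\sigma\sigma^{\mathsf T}\rangle\big],$$
where $\langle\cdot\rangle$ is the Gibbs average. Then $f_N(0,h)=\mathcal A_N$ and $f_N(\beta^2,h)=\mathbb E\mathcal Q_N$. Integration by parts gives $\partial_tf_N=-\lambda\,\mathbb E\operatorname{tr}S^2/(4N^2)$. We can therefore choose $t=t_N\to\beta^2$ such that
$$N^{-2}\,\mathbb E\|S\|_{\rm op}^2\to0.\tag{15}$$

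Write $\tilde{\mathbb E}=\mathbb E[\mathcal W\,\cdot\,]$ at this value of $t$. Under $\tilde{\mathbb E}$, the matrix $J$ is still exactly GOE. By the symmetry $\sigma\to-\sigma$,
$$Z_N|_{h=0}\le Z_N\le e^{h\sqrt N|\xi|}\,Z_N|_{h=0}.\tag{16}$$
Hence $|\xi|^2/N$ has bounded moments of every order under $\tilde{\mathbb E}$.

**Step 2: the length of the field.** Define $\kappa$ by $|\xi|^2/N=1+\lambda h^2\kappa$, and let $U=|\xi|^2-N-\lambda h\langle\xi\cdot\sigma\rangle$. Integration by parts gives $\tilde{\mathbb E}[U\varphi]=\tilde{\mathbb E}[\xi\cdot\nabla_\xi\varphi]$. Taking $\varphi=U$ yields
$$\tilde{\mathbb E}U^2+\lambda h^2\,\tilde{\mathbb E}\big\langle(\xi\cdot\sigma-\langle\xi\cdot\sigma\rangle)^2\big\rangle=\tilde{\mathbb E}\big[2|\xi|^2-\lambda h\langle\xi\cdot\sigma\rangle\big]\le KN.$$
Since $\lambda>0$, it follows that
$$\tilde{\mathbb E}\big\langle(\xi\cdot\sigma/N-h\kappa)^2\big\rangle\to0.\tag{17}$$

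Taking $\varphi=1$ yields $\partial_hf_N=h\tilde{\mathbb E}\kappa$. The function $f_N$ is convex in $h$ and lies between $\mathbb E\mathcal Q_N$ and $\mathcal A_N$. So, for $0<h'<h$,
$$h\,\tilde{\mathbb E}\kappa\ge\frac{\mathbb E\mathcal Q_N|_h-\mathcal A_N|_{h'}}{h-h'}\longrightarrow\frac{\mathcal P(\lambda)|_h-\mathcal P(\lambda)|_{h'}}{h-h'}.$$
Let $h'\uparrow h$ and use Lemma 1(c). If $\lambda<1$, bound $\mathcal P(\lambda)|_{h'}$ by its value at the minimizer for $h$. If $\lambda>1$, the left derivative of the maximum is the smallest derivative among the maximizers. In both cases,
$$\liminf\tilde{\mathbb E}\kappa\ge\chi.\tag{18}$$

**Step 3: the spectrum of $J$ seen from $\xi$.** Fix $\theta\in\mathbb C$ with $|\theta|>1$ and $\operatorname{Im}\theta>0$. The resolvent $G=(\theta+\theta^{-1}-J)^{-1}$ is bounded, and $N^{-1}\operatorname{tr}G\to\theta^{-1}$ by the semicircle law. Put $\Theta=\xi\cdot G\xi/N$ and $B=\xi\cdot G\langle\sigma\rangle/N$.

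Let $\psi=\psi(\kappa)$ be bounded with bounded derivative. Integration by parts in $\xi$ gives
$$\tilde{\mathbb E}\,\psi\,(\Theta-\theta^{-1})=\lambda h\,\tilde{\mathbb E}\,\psi B+o(1),\tag{19}$$
since the term containing $\psi'$ is $O(1/N)$. Integration by parts in $J$ gives
$$\tilde{\mathbb E}\,\psi\,\frac{\xi\cdot JG\xi}N=\tilde{\mathbb E}\,\psi\Big[\frac{\operatorname{tr}G}N\,\Theta+\frac{\xi\cdot G^2\xi}{N^2}+\frac{\lambda\sqrt t}{N^2}\,\xi\cdot\big(\langle\sigma\sigma^{\mathsf T}\rangle-S\big)G\xi\Big].$$
Using $JG=(\theta+\theta^{-1})G-I$ together with (15) and (17), we get
$$\theta\,\tilde{\mathbb E}\,\psi\Theta=\tilde{\mathbb E}\,\psi\,(1+\lambda h^2\kappa)+\beta\lambda h\,\tilde{\mathbb E}\,\psi\kappa B+o(1).$$
Choose $\psi=(\theta-\beta\kappa)^{-1}$, and eliminate $B$ by applying (19) to $\kappa\psi$. The result is
$$\tilde{\mathbb E}\,\Theta=\frac1\theta+\lambda h^2\,\tilde{\mathbb E}\,\frac\kappa{\theta-\beta\kappa}+o(1).\tag{20}$$

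The left side is the Stieltjes transform, at $\theta+\theta^{-1}$, of a positive measure of bounded mass. Pass to a subsequence along which this measure converges and $\kappa$ converges in law to some $\kappa_\infty$. Since $J$ is GOE, the limiting measure is supported in $[-2,2]$.

By (20), the function $\theta\mapsto\mathbb E[\kappa_\infty/(\theta-\beta\kappa_\infty)]$ therefore extends continuously to $(1,\infty)$ and is real there. Stieltjes inversion shows that $\mathbb P(\beta\kappa_\infty>1)=0$. Together with (18), this gives $\beta\chi\le\beta\,\mathbb E\kappa_\infty\le1$. ∎

**Remark 1.** For $\lambda>0$, (3) gives $\mathbb EC_t=\chi-\lambda\Gamma(t)$ on $[0,v]$ at the optimizer. Hence $q=\Gamma(v)\ge v(\chi-\lambda)_+^2$. Since $q/v\le1/T$, condition (1) holds whenever $0<\lambda\le\beta^{-1}-(\beta^2+h^2)^{-1/2}$.

## 4 Proof of Theorem 2

The main step is to show that the symmetry of the field makes $\mathcal Q_N$ superconcentrated. For the zero-field free energy, superconcentration is due to Chatterjee [8], and Eldan [16] gave an argument based on symmetry. We combine a parity constraint on Hermite coefficients, used for the Edwards–Anderson model in [9], with the trace method for graph matrices [1].

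**Lemma 5.** *For every $\lambda\ne0$, $\operatorname{Var}(N\mathcal Q_N)=o(N)$.*

*Proof.* The diagonal of $J$ adds an independent term of bounded variance, which we discard. Then $f=N\mathcal Q_N$ is a function of the variables $g_{ij}=\sqrt NJ_{ij}$, $i<j$. It is invariant under permutations of the sites. Because the field is centered, it is also invariant under $g_{ij}\mapsto\epsilon_i\epsilon_jg_{ij}$ for all signs $\epsilon_i$.

We have $\partial_{ij}f=\beta S_{ij}/\sqrt N$, where $S=\mathbb E_\xi[Z_N^\lambda\langle\sigma\sigma^{\mathsf T}\rangle]/\mathbb E_\xi Z_N^\lambda$ is positive semidefinite with unit diagonal. Let $f=\sum_kf_k$ be the Hermite expansion. Since
$$\sum_kk\|f_k\|_2^2=\mathbb E|\nabla f|^2\le\beta^2N,$$
it suffices to prove that $\|f_k\|_2^2=o(N)$ for each fixed $k\ge1$. Let $\Delta$ be the symmetric matrix with zero diagonal and entries $\partial_{ij}f_k$. Then
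$$k\|f_k\|_2^2=\mathbb E\,\nabla f\cdot\nabla f_k=\frac\beta{2\sqrt N}\,\mathbb E\operatorname{tr}(S\Delta)\le\frac{\beta\sqrt N}2\big(\mathbb E\operatorname{tr}\Delta^4\big)^{1/4}.\tag{21}$$

Hermite monomials $\mathrm{He}_G$ of degree $k$ are indexed by loopless multigraphs $G$ with $k$ edges and no isolated vertices. By the two invariances,
$$f_k=\sum_Gc_G\,N^{-|G|/2}\sum_\iota\mathrm{He}_{\iota(G)}.$$
Here $G$ runs over the finitely many isomorphism types in which every degree is even, $|G|$ is the number of vertices, and $\iota$ runs over injective labelings by $\{1,\dots,N\}$. Orthogonality gives $|c_G|\le K\|f_k\|_2$ for large $N$.

Differentiation removes one edge. Thus $\mathbb E\operatorname{tr}\Delta^4$ is a sum of boundedly many terms, each bounded in absolute value by
$$K\|f_k\|_2^4\,N^{-\sum_l|G_l|/2}\sum_{\iota_1,\dots,\iota_4}\Big|\mathbb E\prod_{l=1}^4\mathrm{He}_{\iota_l(G_l-e_l)}\Big|.$$
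In this expression $e_l=(x_l,y_l)$ is an oriented edge of $G_l$, and the labelings satisfy $\iota_l(y_l)=\iota_{l+1}(x_{l+1})$ cyclically. Since all degrees of $G_l$ are even, $x_l$ and $y_l$ remain connected in $G_l-e_l$.

For the expectation to be nonzero, each edge that occurs must belong to at least two of the four labeled graphs. The same then holds for each vertex. Suppose that every vertex belonged to exactly two graphs. Adjacent vertices would belong to the same two, and hence so would $\iota_1(x_1)$ and $\iota_1(y_1)$. But the former lies in graphs 4 and 1, and the latter in graphs 1 and 2, a contradiction.

So at most $(\sum_l|G_l|-1)/2$ distinct labels occur, and $\mathbb E\operatorname{tr}\Delta^4\le K\|f_k\|_2^4N^{-1/2}$. By (21), $\|f_k\|_2^2\le KN^{3/4}$. ∎

We use the following result of Chen [12, Theorem 2]. If $f$ is a convex Lipschitz function of a standard Gaussian vector and $\ell(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda f}$, then for $\lambda,\lambda'<0$,
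$$|\ell(\lambda)-\mathbb Ef|\le\frac{|\lambda|}2\operatorname{Var}f,\qquad|\ell'(\lambda)-\ell'(\lambda')|\le\Big|\log\frac\lambda{\lambda'}\Big|\operatorname{Var}f.\tag{22}$$

**Proof of (a).** Condition (1) holds by Lemma 3. For $\lambda<0$, the function $Z_N^\lambda e^{-|\xi|^2/2}$ is jointly log-concave in $(J,\xi)$. By Prékopa's theorem, $f=N\mathcal Q_N$ is convex in $J$. For this $f$ we have $\ell(\lambda)=N\mathcal A_N$. Lemma 5 and (22) give $\mathbb E\mathcal Q_N-\mathcal A_N\to0$, and Proposition 1 identifies the limit.

**Proof of (b).** By (a) and convexity, almost surely both the conditional and the unconditional normalized log-moment generating functions of $\log Z_N$ converge to $\Lambda(\lambda)=\lambda\mathcal P(\lambda)$ for all $\lambda<0$.

Apply (22) to $\log Z_N$, whose variance is $O(N)$. This shows that $\Lambda$ is continuously differentiable on $(-\infty,0)$ and that $\mathcal P(0-)=F(\beta,h)$. For each $\varepsilon>0$, we have $\mathbb P(|\xi|\le\varepsilon\sqrt N)\ge e^{-K_\varepsilon N}$. So (16) and (a) give
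$$F(\beta,0)\le\mathcal P(\lambda)\le F(\beta,0)+h\varepsilon+K_\varepsilon/|\lambda|.$$
Hence $\Lambda'$ takes every value in $(F(\beta,0),F(\beta,h))$, and the convex function $I(x)=\sup_{\lambda<0}(\lambda x-\Lambda(\lambda))$ is finite and continuous on this interval.

The upper bound $-I(x)$ is Markov's inequality. For the lower bound, take $x'\in(F(\beta,0),x)$ and $\lambda$ with $\Lambda'(\lambda)=x'$. Under the tilt by $Z_N^\lambda$, the variable $N^{-1}\log Z_N$ converges in probability to $x'$. Undoing the tilt gives the lower bound $-I(x')$, and we let $x'\uparrow x$.

**Proof of (c).** A solution exists by the intermediate value theorem. With $v=h^2+\beta^2q$, the equation reads
$$\frac{1-h^2/v}{\beta^2}=\frac{\mathbb E\big[v^{-1}\tanh^2(\sqrt vz)\cosh^\lambda(\sqrt vz)\big]}{\mathbb E\cosh^\lambda(\sqrt vz)}.$$
The left side is strictly increasing in $v$. The function $v^{-1}\tanh^2(\sqrt vz)$ decreases in $v$ and increases in $|z|$. Since $\lambda<0$, the tilted law of $|z|$ decreases with $v$ in the likelihood ratio order. So the right side decreases, and the solution is unique.

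For $\mu=\delta_q$, the equation says that $\phi(q)=q$, and (2) says that $\phi'(q)\le1$. Both are necessary for minimality, by Lemma 1.

Conversely, assume (2). By Lemma 2(a), $\Gamma'\le\Gamma'(v)$ on $[0,v]$. For $t>v$, we follow [11]. Let $Y=X_v+\sqrt{t-v}\,z'$, where $z'$ is an independent standard Gaussian, and let $\mathbb E'$ integrate $z'$. Then
$$\Gamma'(t)=\mathbb E\,\frac{\mathbb E'\cosh^{-3}Y}{\mathbb E'\cosh Y}\le\mathbb E\cosh^{-4}Y\le\mathbb E\cosh^{-4}X_v=\Gamma'(v).$$
The first inequality holds because $\cosh^{-4}Y$ and $\cosh Y$ are oppositely monotone in $|Y|$. The second is Anderson's inequality, which applies because the density of $X_v$ is proportional to $\cosh^\lambda(x)e^{-x^2/2v}$ and so is even and unimodal.

Thus $\phi'\le1$ on $[0,1]$, and $\delta_q$ is stationary. Propositions 1 and 2 give $\mathcal P_\lambda(\delta_q)\le\mathcal P(\lambda)$, so $\delta_q$ is a minimizer. ∎

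**Remark 2.** The centering of the field is used in Lemma 3, through $\Gamma(0)=0$, and in Lemma 5, through the sign symmetry. We make no claim for a field with nonzero mean. We have also not computed the limit of $\mathcal Q_N(\lambda)$ when $\beta\chi>1$, nor shown that the set of $\lambda$ satisfying (1) is an interval.
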